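# The random initial output can be the reason a neural network generalizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the neural tangent kernel (NTK) regime, a random initial output increases the generalization error. The antisymmetrical initialization (ASI) of Zhang, Xu, Luo and Ma removes this error without changing the kernel. We prove that the conclusion can be reversed for the nonlinear network. We train both layers of an overparameterized two-layer ReLU network with an affine shortcut on finitely many samples of a ReLU neuron. From the standard Gaussian initialization, multiplied by any gain $g\ge1$, gradient flow recovers the target exactly. From the ASI version of the same weights, for every large $g$, it fits the same data but has generalization error bounded away from zero at all times. The two networks have identical tangent kernels at initialization. The first cancels its initial output by shrinking its outer weights, which ends the lazy regime and lets it learn the feature.

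## 1 Introduction

An overparameterized network has many ways to fit its training data, and the initialization helps decide which one is found. Zhang et al. (2020) quantified this for the linearized network. There, the part of the random initial output $h_{\rm ini}$ that the data do not constrain survives training and adds a nonnegative term to the expected generalization error. Their ASI trick sets $h_{\rm ini}=0$ and preserves the NTK. On the basis of experiments, they suggested that it also helps outside the NTK regime, and that a zero initial output is generally the best choice without prior knowledge.

ASI and related centerings have since become routine. They are usually treated as harmless, and a large initialization is usually identified with kernel behavior. We show that both views can fail when the number of samples lies between the number of neurons and the number of parameters.

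The main results are the following.

i) With its random initial output left in place, the network recovers the target with zero generalization error from fewer samples than parameters. This holds at every initialization scale from the standard one upward (Theorem 1).

ii) With ASI and a large scale, the network interpolates the data and never gets below a constant generalization error (Theorem 2).

iii) The first stage of the mechanism, the collapse of the outer weights, occurs at any depth under an explicit condition (Proposition 1).

## 2 Related works

The NTK is due to Jacot et al. (2018). Chizat et al. (2019) obtained lazy training from a large output scale, assuming a vanishing initial output. Geiger et al. (2020) observed that subtracting $h_{\rm ini}$ greatly improves performance at large scale. Chen et al. (2024) proved that in the wide limit a random $h_{\rm ini}$ causes a curse of dimensionality. The dynamical mean field analysis of Montanari and Urbani (2025) also finds an additive error from large initialization. We know of no earlier proof of an effect with the opposite sign between two interpolating networks with the same initial kernel.

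The closest precedent for the mechanism is Kunin et al. (2024). They solve a linear network with one hidden neuron, and find a rapid drop of the output followed by delayed feature learning. Dynamics with a fast outer layer are studied by Marion and Berthier (2023). The selection of neurons with unusually large initial overlap appears in Li et al. (2020) and Ren et al. (2025), and we use that idea. Here it has to be carried out for a full-batch flow that has enough parameters to memorize the data, and followed to infinite time.

Exact recovery at overparameterization is known for minimizers of regularized problems (Wang et al., 2022). Zhang et al. (2024) prove a local, linearized form of it and identify recovery by training from a random initialization as the stronger goal. Theorem 1 reaches that goal in our setting.

Theorem 2 uses known ideas: invertibility of the NTK when parameters outnumber samples (Montanari and Zhong, 2022), and dimension lower bounds for linearized networks (Yehudai and Shamir, 2019; Ghorbani et al., 2021). The main work is Theorem 1.

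## 3 Preliminary

### 3.1 Notations

The input dimension is $d$, the width is $m$, and the sample size is $n$. We fix $0<\varepsilon\le1/50$ and assume
$$m\le d^{1.1},\qquad d^{2+\varepsilon}\le n\le m\,d^{1-\varepsilon}.\tag{1}$$
Thus $m\ll n\ll md$. An example is $m\approx d^{1.1}$, $n\approx d^{2.05}$.

"With high probability" and $o(1)$ refer to $d\to\infty$, uniformly in all other parameters except $\varepsilon$. The letters $c,C$ denote positive constants. The symbols $\lesssim$ and $\tilde O$ hide a factor $C(\log d)^C$. We write $\mathbb E_n$ and $\|\cdot\|_n$ for the mean and the root mean square over the training inputs.

### 3.2 Network and training

The inputs $x_1,\dots,x_n$ are independent and uniform on the sphere $\Omega$ of radius $\sqrt d$ in $\mathbb R^d$. The target is $f(x)=\sigma(u\cdot x)$, where $\sigma$ is the ReLU and $u$ is a unit vector. The network and its independent initial weights are
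$$h(x,\theta)=\sum_{j=1}^m a_j\sigma(w_j\cdot x),\qquad w_j^0\sim N(0,g^2I/d),\quad a_j^0\sim N(0,g^2/m).\tag{2}$$
The gain $g=1$ is LeCun initialization and $g=\sqrt2$ is He initialization.

The predictor includes an affine shortcut fitted by least squares. Let $A\varphi$ be the affine least squares fit to a function $\varphi$ on the training inputs. The predictor, training loss and generalization error are
$$\hat h=h+A(f-h),\qquad R_S=\tfrac12\|f-\hat h\|_n^2,\qquad \mathcal E=\mathbb E_x\big(f(x)-\hat h(x)\big)^2 .$$
Corollary 1 treats a shortcut that is itself trained by gradient flow.

A *trajectory* is an absolutely continuous solution of $\dot\theta=-\nabla R_S(\theta)$. The value $\sigma'(0)$ may be any number in $[0,1]$, depending on the neuron, the sample and the time. This includes the Clarke gradient flow. The chain rule and the identity $\dot R_S=-\|\dot\theta\|^2$ hold at almost every time, so trajectories exist for all $t\ge0$.

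### 3.3 ASI and the prediction of the linear theory

The ASI network is
$$h_{\rm ASI}(x,\Theta)=\frac{h(x,\theta)-h(x,\theta')}{\sqrt2},\qquad \Theta=(\theta,\theta'),\qquad \theta(0)=\theta'(0)=\theta^0 .$$
It receives the same shortcut and the same training. It vanishes initially and has exactly the initial tangent kernel of $h$.

After linearization, the two trained predictors differ by a term linear in $h_{\rm ini}$. The symmetry $a^0\mapsto-a^0$ preserves the kernel and flips this term. Hence, as in Zhang et al. (2020), the expected error without ASI equals the expected error with ASI plus a nonnegative quantity.

## 4 Impact of the random initial output

All proofs are in the Appendix.

**Theorem 1.** *Assume (1). With high probability, for every $g\ge1$ and every trajectory started from (2),*
$$\hat h(\cdot,\theta(t))\to f\quad\text{uniformly on }\Omega\text{ as }t\to\infty .$$
*One hidden neuron converges in direction to $\pm u$, and all other outer weights converge to zero.*

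The limiting error is exactly zero at finite $d$, $m$ and $n$, although the initial output has size $g^2$ and $g$ is arbitrary.

When $n\gg m$, the outer layer can cancel $h_{\rm ini}$ on the data only by sending $a$ close to zero. It does so before the hidden weights move appreciably. The hidden-layer part of the tangent kernel is quadratic in $a$, so it collapses as well. The remaining $m$ directions cannot fit the data. The hidden weights then move slowly, and the neuron best aligned with $u$ reaches it before the others can memorize the sample.

The collapse needs very little structure.

**Proposition 1.** *Let a network of any depth have training outputs $\alpha\Phi(W)a$, with $\Phi(W)\in\mathbb R^{n\times m}$ and $n\ge m$. Train $(a,W)$ by gradient flow on $\frac12\|Y-\alpha\Phi(W)a\|^2$, where $Y\ne0$. On the ball $\|W-W_0\|\le\varrho$, suppose that $\Phi$ is $C^1$, is $L$-Lipschitz in operator norm, and has all $m$ singular values in $[\lambda,\lambda']$ with $\lambda>0$. Suppose also that*
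$$8L\lambda'^2\|a_0\|^2\le\lambda^3\varrho .$$
*Then for every $\alpha>0$ there is a time at which $\|W-W_0\|\le\varrho/2$, and after which $\alpha\|a\|\le3\|Y\|/\lambda$ for as long as $W$ stays in the ball.*

The hidden-layer Jacobian is initially proportional to $\alpha$. After the collapse its norm is at most $3L\|Y\|/\lambda$, however large $\alpha$ is.

## 5 Impact of antisymmetrical initialization

With ASI there is no initial output to cancel, and the outer weights stay large.

**Theorem 2.** *Assume (1). With high probability, for every $g\ge d$, every trajectory of the ASI network satisfies $R_S(\Theta(t))\to0$ and*
$$\inf_{t\ge0}\mathcal E(\Theta(t))\ \ge\ \frac14\Big(1-\frac3\pi\Big)-o(1).$$

The constant is the limiting energy of $f$ in spherical harmonics of degree above two. Early stopping does not help. For $g\ge d$ we therefore have two networks with the same data and the same initial kernel, both trained to zero loss, and only the one with a random initial output learns $f$.

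**Corollary 1.** *Replace the least squares shortcut by $\Gamma(p_0+p\cdot x)$, with $(p_0,p)$ initialized at zero, and train all parameters by gradient flow on the square loss. Theorem 2 holds for every $\Gamma$. Theorem 1 holds for every $\Gamma$ above a threshold that depends on the data and the initial weights.*

## 6 Discussion

The error identified by Zhang et al. (2020) is real for linearized networks, but its sign does not carry over to the nonlinear ones. Removing $h_{\rm ini}$ can be exactly what keeps a network lazy. Results on large initialization that assume a centered output therefore need not describe the uncentered network, even when its NTK is invertible.

Our separation concerns a single noiseless teacher neuron, and it uses the shortcut to remove the affine part of the ReLU. We have not optimized the exponents in (1) or the threshold $g\ge d$. Several teacher neurons, networks without a shortcut, and recovery in deep networks remain open.

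# Appendix

## A Estimates on the data and the initial weights

We use three standard facts (Vershynin, 2018).

- **(F1)** If $\mathbb E|Z|^p\le\nu(Kp)^p$ for all $p\ge2$, the mean of $n$ independent copies of $Z$ is within $CK(\sqrt{\nu t/n}+t/n)$ of $\mathbb EZ$, except with probability $2e^{-t}$.
- **(F2)** An $L$-Lipschitz function of a uniform unit vector in $\mathbb R^d$ is within $Lt/\sqrt d$ of its mean, except with probability $2e^{-ct^2}$.
- **(F3)** An $N\times d$ matrix with independent isotropic rows of bounded sub-Gaussian norm has singular values within $C(\sqrt d+t)$ of $\sqrt N$, except with probability $2e^{-t^2}$.

Put
$$\ell=\log d,\qquad \omega=m/d\in[1,d^{0.1}],\qquad \eta=d^{-1/2-\varepsilon/2}\ge\sqrt{d/n},\qquad \delta=\ell^2/\sqrt d .$$
For a unit vector $v$, let $P_v=I-vv^\top$, $\mu=\mathbb E|v\cdot x|$, and
$$\psi_v(x)=|v\cdot x|-\mu,\qquad \chi_v(x)=\operatorname{sgn}(v\cdot x)P_vx .$$
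Then $\sigma(v\cdot x)=\psi_v(x)/2$ modulo affine functions, and $\chi_v$ is the spherical gradient of $\psi_v$ in $v$. All estimates below allow arbitrary values $\operatorname{sgn}(0)\in[-1,1]$.

By homogeneity and the Gaussian formula, $\mathbb E\psi_v\psi_{v'}=Q(v\cdot v')$ and $\mathbb E\psi_{v'}\chi_v=Q'(v\cdot v')P_vv'$, where
$$Q(\rho)=\tfrac2\pi\big(\sqrt{1-\rho^2}+\rho\arcsin\rho\big)-\mu^2,\qquad Q'(\rho)=\tfrac2\pi\arcsin\rho .$$
Since $\mu^2=\frac2\pi(1+\frac1{2d}+O(d^{-2}))$, we have $Q_1:=Q(1)\to1-2/\pi$ and
$$Q(\rho)=(\rho^2-1/d)/\pi+O(\rho^4+d^{-2}).\tag{3}$$
The nonconstant Taylor coefficients of $Q$ are nonnegative, so $Q(\rho)\ge\rho^2/4$ for $\rho\ge d^{-1/3}$.

Let $v_j^0=w_j^0/\|w_j^0\|$, let $V^0$ have these rows, and put $\rho_j^0=u\cdot v_j^0$ and $Z_j^0=d(\rho_j^0)^2$. Label the neurons so that $Z_1^0$ is largest. Replacing $u$ by $-u$ changes $f$ by a linear function, so we may assume $\rho_1^0>0$.

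**Lemma 1.** *With high probability:*

(a) $\|w_j^0\|^2=g^2(1+\tilde O(d^{-1/2}))$, $|a_j^0|\lesssim g/\sqrt m$ *and* $\|a^0\|\le2g$.

(b) $|v_j^0\cdot v_k^0|\lesssim d^{-1/2}$ *for $j\ne k$, and* $\|V^0\|\lesssim\sqrt\omega$.

(c) $\ell\le Z_1^0\le3\ell$, *and* $Z_k^0\le Z_1^0-1/\ell$ *for $k\ge2$.*

(d) *The matrix $M_{jk}=Q(v_j^0\cdot v_k^0)\mathbf 1_{j\ne k}$ has norm $\lesssim(\omega^3/d)^{1/4}$.*

*Proof.* Parts (a) and (b) follow from Gaussian tails, (F2) and (F3).

Before relabelling, $Z_j^0$ has density proportional to $z^{-1/2}(1-z/d)^{(d-3)/2}$. Its tails at $\ell$ and $3\ell$ are $d^{-1/2+o(1)}$ and $d^{-3/2+o(1)}$. So the two largest values lie in $[\ell,3\ell]$ with high probability. In this range the density varies by a bounded factor on unit intervals. Conditionally on the second largest value, the gap is therefore below $1/\ell$ with probability $O(1/\ell)$. This proves (c).

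The integral operator $\mathcal Q$ with kernel $Q(v\cdot v')$ is positive and rotation invariant, has trace at most $1$, and annihilates harmonics of degree at most one. Its eigenvalues are thus $O(d^{-2})$, and $\operatorname{tr}\mathcal Q^4=O(d^{-6})$. By (3), $\mathbb EQ^2=O(d^{-2})$ and $\mathbb EQ^4=O(d^{-4})$ for two independent directions. Hence
$$\mathbb E\operatorname{tr}M^4\le m^4\operatorname{tr}\mathcal Q^4+2m^3(\mathbb EQ^2)^2+m^2\mathbb EQ^4=O(\omega^3/d),$$
and Markov's inequality gives (d). ∎

Define
$$\langle\varphi,\varphi'\rangle=\mathbb E_n[(\varphi-A\varphi)(\varphi'-A\varphi')],\qquad \|\varphi\|_*^2=\langle\varphi,\varphi\rangle,\qquad N(\varphi,\varphi')=\langle\varphi,\varphi'\rangle-\mathbb E\varphi\varphi' .$$
Let $\xi(v)=N(\psi_u,\chi_v)\in\mathbb R^d$ and $\xi_k=\xi(v_k^0)$. Let $\varphi_{v,e}(x)=\operatorname{sgn}(v\cdot x)\,e\cdot x-\mu\,v\cdot e$, so that $\psi_v=\varphi_{v,v}$ and $e\cdot\chi_v=\varphi_{v,P_ve}$. Let $H_\beta=\sum_k\beta_k\psi_{v_k^0}$. Finally, let $\mathcal C_j$ be the great circle through $u$ and $v_j^0$.

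**Lemma 2.** *With high probability, uniformly over unit vectors $v,v',e,e',\beta,\beta'$ and over $k$:*

(a) $|N(\varphi_{v,e},\varphi_{v',e'})|\lesssim\eta$.

(b) $|N(H_\beta,\varphi_{v,e})|\lesssim\omega\eta$ *and* $|N(H_\beta,H_{\beta'})|\lesssim\omega^{3/2}\eta$.

(c) $|N(\psi_v,\psi_{v'})|\lesssim d^{-1-\varepsilon/2}$ *if $v,v'$ are within $\delta$ of $\bigcup_j\mathcal C_j$. Also* $|u\cdot\xi_k|\lesssim1/d$.

(d) $\|\xi(v)-\xi_k\|\lesssim d^{-5/8}$ *if* $\|v-v_k^0\|\le\delta$.

(e) $\|\psi_{v'}-(v\cdot v')\psi_v-v'\cdot\chi_v\|_*\le o(1)\|v-v'\|$ *if* $\|v-v'\|\le d^{-1/4}$.

*Proof.* Condition on $V^0$. The functions $\varphi_{v,e}$ and $H_\beta$ are even and have mean zero. By (F2), their sub-Gaussian norms are $O(1)$ and $\tilde O(\sqrt\omega)$.

Apply (F1) to their products on $n^{-2}$-nets. These have $e^{\tilde O(d)}$ points, or $e^{\tilde O(m)}$ when $\beta$ is involved. Moving $v$ to a net point $\bar v$ changes the sign only on the slab $|\bar v\cdot x|\le\sqrt d\,n^{-2}$. The resulting error is dominated by a product of two sub-Gaussian factors times the indicator of the slab. This envelope has negligible mean, and (F1) applies to it too. We obtain (a) and (b) with $\mathbb E_n\varphi\varphi'$ in place of $\langle\varphi,\varphi'\rangle$.

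The same argument applied to $\mathbb E_n[\varphi(x)(1,x)]$, together with (F3), gives $\|A\varphi_{v,e}\|_n\lesssim\eta$ and $\|AH_\beta\|_n\lesssim\omega\eta$. The correction $\mathbb E_n[A\varphi\,A\varphi']$ is therefore within the bounds claimed in (a)–(d).

For (c), a $1/d$-net of the circles has polynomial size, so (F1) gives deviations $\tilde O(n^{-1/2})$ on it. The same holds for the $m$ quantities $u\cdot\xi_k$. By (a), $N(\psi_v,\psi_{v'})$ is $\tilde O(\eta)$-Lipschitz in each argument, and $\eta\delta\lesssim d^{-1-\varepsilon/2}$.

For (d), write $\chi_v=\operatorname{sgn}(v\cdot x)x-|v\cdot x|v$. By (c), the second term contributes $\tilde O(1/d)$ at both points. The variable $\psi_u(x)\,(\operatorname{sgn}(v\cdot x)-\operatorname{sgn}(v_k^0\cdot x))\,e\cdot x$ vanishes outside an event of probability $O(\delta)$. By Cauchy–Schwarz it satisfies (F1) with $\nu=O(\delta^{1/2})$. Its uniform deviation is $\lesssim\delta^{1/4}\eta+\eta^2\lesssim d^{-5/8}$.

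For (e), the function in question equals $(\operatorname{sgn}(v'\cdot x)-\operatorname{sgn}(v\cdot x))\,v'\cdot x$ up to a constant. Where the signs differ, $|v'\cdot x|\le|(v'-v)\cdot x|$. The net argument gives
$$\mathbb E_n\big[(\operatorname{sgn}(v'\cdot x)-\operatorname{sgn}(v\cdot x))^2(e\cdot x)^2\big]\le C\|v-v'\|^{1/2}+\tilde O(\eta)=o(1).\qquad∎$$

Call unit vectors $v_1,\dots,v_m$ *tame* if $v_1$ is within $\delta$ of $\mathcal C_1$ and $\|v_k-v_k^0\|\le\delta$ for $k\ge2$. Write
$$\psi_j=\psi_{v_j},\quad \chi_j=\chi_{v_j},\quad \rho_j=u\cdot v_j,\quad G_{jk}=\langle\psi_j,\psi_k\rangle,\quad y_j=\langle\psi_u,\psi_j\rangle .$$

**Lemma 3.** *On the events of Lemmas 1 and 2, every tame configuration satisfies:*

(a) $G_{jk}=Q_1\mathbf 1_{j=k}+\tilde O(1/d)$ *and* $y_j=Q(\rho_j)+\tilde O(d^{-1-\varepsilon/2})$. *In particular $|y_k|\lesssim1/d$ for $k\ge2$.*

(b) $\|G-Q_1I\|\lesssim d^{-1/8}$.

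(c) *For every unit $v$ and every $\beta\in\mathbb R^m$,*
$$\Big\|\sum_k\beta_k\langle\psi_k,\chi_v\rangle\Big\|\lesssim\sqrt\omega\,\Big(\sum_{k:\,v_k\ne v}\beta_k^2(v\cdot v_k)^2\Big)^{1/2}+\omega\eta\|\beta\| .$$
*For $v=v_j$, the right side is $\lesssim\omega d^{-1/2}\|\beta\|$.*

*Proof.* Tameness gives $|v_j\cdot v_k|\lesssim d^{-1/2}$ for $j\ne k$, $|\rho_k|\lesssim d^{-1/2}$ for $k\ge2$, and $\|V\|\lesssim\sqrt\omega$ for the matrix $V$ with rows $v_j$. Part (a) follows from (3) and Lemma 2(c).

For (b), the off-diagonal part of the first row has norm $\lesssim\sqrt m/d$. For the remaining block, the claim holds at $V^0$ by Lemmas 1(d) and 2(b). Put $\Delta_k=\psi_k-\psi_{v_k^0}$ for $k\ge2$. For $j\ne k$, let $p(s)$ and $p'(s')$ be the geodesics from $v_j^0$ to $v_j$ and from $v_k^0$ to $v_k$, parametrized by $[0,1]$. By Lemma 2(a),
$$\langle\Delta_j,\Delta_k\rangle=\iint\big[Q'(p\cdot p')\,\dot p\cdot\dot p'+Q''(p\cdot p')(\dot p\cdot p')(p\cdot\dot p')\big]\,ds\,ds'+\tilde O(\eta\delta^2).$$
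The integrand is $\lesssim d^{-3/2}+d^{-1/2}|\dot p\cdot v_k^0|$, and $\sum_k|\dot p\cdot v_k^0|\le\sqrt m\,\|V^0\|\|\dot p\|\lesssim\omega$. Also $\|\Delta_j\|_*^2\lesssim1/d$. So the Gram matrix of the $\Delta_k$ has absolute row sums $\lesssim\omega d^{-1/2}\le d^{-0.4}$. The block therefore changes by $\tilde O(d^{-0.2})$ in norm.

For (c), the population term is $P_v\sum_k\beta_kQ'(v\cdot v_k)v_k$. Since $|Q'(\rho)|\le|\rho|$, it is bounded by the first summand. By Lemma 2(a,b), the deviation from it is $\lesssim\omega\eta\|\beta\|+\eta\delta\|\beta\|_1+\eta|\beta_1|\lesssim\omega\eta\|\beta\|$. ∎

## B Proof of Theorem 1

We work on the events of Lemmas 1 and 2 and one further event from Step 3. None of them depends on $g$.

Put $v_j=w_j/\|w_j\|$, $b_j=a_j\|w_j\|$ and $r=\psi_u-\sum_jb_j\psi_j$, so that $R_S=\|r\|_*^2/8$. Measuring time in units of $4g^2$, the flow is
$$\dot b_j=\kappa_jq_j,\qquad \dot v_j=\gamma_jb_jF_j,\tag{4}$$
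where
$$q_j=\langle r,\psi_j\rangle=(y-Gb)_j,\quad F_j=\langle r,\chi_j\rangle,\quad \kappa_j=g^2(\|w_j\|^2+a_j^2),\quad \gamma_j=g^2/\|w_j\|^2 .$$
The quantity $\|w_j\|^2-a_j^2$ is conserved (Du et al., 2018). Hence both $\kappa_j/g^4$ and $\gamma_j$ equal $1+\tilde O(d^{-1/2})+O(b_j^2/g^4)$, and both lie between positive constants when $|b_j|\le2$. Let $\Lambda=\operatorname{diag}(\kappa_j)$. In a tame configuration, Lemma 3(c) gives
$$F_j=Q'(\rho_j)P_{v_j}u+\xi(v_j)+\tilde O(\omega d^{-1/2}\|b\|),\qquad \|\xi(v_j)\|\lesssim\eta .\tag{5}$$

Let $T_1$ be the supremum of the times up to which the configuration is tame and $|\rho_1|<d^{-1/3}$.

### Step 1. The outer weights collapse

On $[0,T_1]$ we have $\|y\|\lesssim\sqrt{\omega/d}$. As long as $\max_j|b_j|\le g^2d^{-1/4}$, we also have $\Lambda G=g^4(Q_1I+o(1))$. With $B(t)=g^2e^{-g^4Q_1t/4}$, the equation $\dot b=\Lambda(y-Gb)$ gives
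$$\|b\|\lesssim B+\sqrt{\omega/d}.$$
In the equation for one coordinate, the off-diagonal terms of $Gb$ total $\tilde O(\sqrt{\omega/d}\,\|b\|)$ by Lemma 3(a). Thus
$$|b_j|\lesssim\sqrt{\omega/d}\,B+\omega/d+\sup_{[0,t]}|y_j| .$$
In particular, the condition on $\max_j|b_j|$ never fails.

Take $t_0=C\log(gd)/g^4=O(\ell)$, with $C$ so large that $B(t_0/2)\le d^{-10}$. Both $\int B$ and $\int B^2$ are $O(1)$. For $t\le t_0$, as long as every neuron is within $\delta$ of its start, (4) and (5) give
$$\|v_j(t)-v_j^0\|\lesssim\int_0^{t_0}\big(\sqrt{\omega/d}\,B+\omega/d\big)\,\omega d^{-1/2}(B+1)\,dt\lesssim\omega^{3/2}/d\le d^{-0.85}.\tag{6}$$
So (6) holds on all of $[0,t_0]$, and $T_1>t_0$.

On $[t_0/2,T_1]$ we now have, for $k\ge2$,
$$\|b\|\lesssim\sqrt{\omega/d},\quad |b_k|\lesssim\omega/d,\quad |b_1|\lesssim d^{-2/3},\quad \|F_k\|\lesssim d^{-1/2},\quad \|F_1\|\lesssim d^{-1/3}.\tag{7}$$
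Differentiating $q$ gives
$$\dot q_j=-(G\Lambda q)_j+F_j\cdot\dot v_j-\sum_kb_k\langle\psi_j,\chi_k\rangle\cdot\dot v_k .$$
As a vector in $j$, the second term has norm $\lesssim\|b\|/d+d^{-4/3}$. By the transpose of Lemma 3(c), the third has norm $\lesssim\omega d^{-1/2}\sum_kb_k^2\|F_k\|\lesssim d^{-1.8}$. Hence $\|q\|\lesssim d^{-4/3}$ on $[t_0,T_1]$. On that interval,
$$Q_1b_j=y_j-I_j+\tilde O(d^{-4/3}),\qquad I_j:=\sum_{k\ne1,j}G_{jk}b_k,\tag{8}$$
and the last error term in (5) is $\tilde O(d^{-0.85})$.

### Step 2. One neuron is selected

Cauchy–Schwarz gives only $|I_j|\lesssim\omega/d$, which exceeds the initial signal $y_j$. We assume a better bound for now and prove it in Step 3. Let $T_2$ be the supremum of the times $T\in[t_0,T_1]$ such that
$$\max_j|I_j|\le d^{-1.01}\quad\text{on }[t_0,T).\tag{9}$$
Steps 2 and 3 take place on $[t_0,T_2]$.

Put $Z_j=d\rho_j^2$ and $s=4(t-t_0)/(\pi^2Q_1d)$. Equations (3), (4), (5), (8) and (9) give
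$$\frac{dZ_j}{ds}=Z_j(Z_j-1)+\tilde O(d^{-\varepsilon/2})(1+Z_j^2).$$
By (6), $Z_j(t_0)=Z_j^0+\tilde O(d^{-0.35})$.

The solution of $Z'=Z(Z-1)$ from $z>1$ blows up at time $s_*(z)=\log\frac z{z-1}$. The positive quantity $s_*(Z_1)$ decreases at rate $1+\tilde O(d^{-\varepsilon/2})$. Therefore $s\le s_*(Z_1^0)+\tilde O(d^{-\varepsilon/2})$ throughout, and $T_2-t_0\le d$.

Let $Z^+$ solve $Z'=Z(Z-1)$ from $Z_1^0-1/(2\ell)$. By Lemma 1(c), its blow-up time exceeds $s_*(Z_1^0)$ by at least $1/(18\ell^3)$. Thus $Z^+=O(\ell^3)$ on our interval. Since $(\log Z^+)'=Z^+-1$,
$$\int Z^+\,ds=O(\log\ell).\tag{10}$$
For $k\ge2$, the difference $D=Z_k-Z^+$ starts negative. It satisfies $D'\le2Z^+D+\tilde O(d^{-\varepsilon/2})$ whenever $0\le D\le1$. Gronwall's inequality and (10) show that $D<1$. Consequently,
$$|\rho_k|=O(\ell^{3/2}d^{-1/2}),\qquad |b_k|\le CZ^+/d,\qquad \int|b_k|\,dt=O(\log\ell).$$

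Define the clocks $\tau_k(t)=\int_{t_0}^t\gamma_kb_k$. By (5) and Lemma 2(d),
$$\dot v_k=\dot\tau_k\big(\tfrac2\pi\rho_ku+\xi_k+\tilde O(d^{-5/8})\big).$$
Integrate the $u$ component first, using $|u\cdot\xi_k|\lesssim1/d$, and then the whole equation. This gives
$$\rho_k=\rho_k^0e^{2\tau_k/\pi}+\tilde O(d^{-5/8}),\qquad v_k=U_k(\tau_k)+\tilde O(d^{-5/8}).\tag{11}$$
Here $U_k(\tau)$ is the normalization of $v_k^0+\rho_k^0(e^{2\tau/\pi}-1)u+\tau\xi_k$, a vector of norm $1+\tilde O(1/d)$ for the values of $\tau$ in use. In particular $\|v_k-v_k^0\|=o(\delta)$.

For the first neuron, $b_1>0$ and $\dot\rho_1=(\frac2\pi+o(1))b_1\rho_1$, so $\int b_1\,dt=O(\ell)$. The component $v_1^\perp$ orthogonal to $\operatorname{span}(u,v_1^0)$ obeys
$$\dot v_1^\perp=\gamma_1b_1\big(-\rho_1Q'(\rho_1)v_1^\perp+\tilde O(\eta)\big).\tag{12}$$
The first term is contracting, so $\|v_1^\perp\|\lesssim\eta$, which is $o(\delta)$. Tameness therefore holds with room to spare. By continuity, $\|v_1-v_1^0\|\lesssim d^{-1/3}$.

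### Step 3. The interaction between neurons is small

We compare the neurons with independent ones. For each $k$, put $\mathcal Y_k(\tau)=\langle\psi_u,\psi_{U_k(\tau)}\rangle/Q_1$, and let $\bar\tau_k$ solve
$$\bar\tau_k'=\mathcal Y_k(\bar\tau_k),\qquad \bar\tau_k(0)=0 .$$
This solution depends only on the data and on $v_k^0$.

Let $k\ge2$. The map $v\mapsto\langle\psi_u,\psi_v\rangle$ has gradient $Q'(u\cdot v)P_vu+\xi(v)$, which is $\tilde O(d^{-1/2})$ near $v_k^0$. So (8) and (11) show that both $b_k$ and $\dot\tau_k$ equal
$$\mathcal Y_k(\tau_k)+\tilde O(d^{-9/8})+O(|I_k|).$$
For $|\tau-\tau_k(t)|\le1$, the same gradient formula gives
$$|\mathcal Y_k'(\tau)|\le C(\rho_k^0e^{2\tau/\pi})^2+\tilde O(\eta d^{-1/2})\le CZ^+/d .$$
By Gronwall's inequality and (10),
$$|\tau_k(t)-\bar\tau_k(t-t_0)|\lesssim d^{-1/8}+\int_{t_0}^t|I_k| .\tag{13}$$
By (9) the right side is $\tilde O(d^{-0.01})$, so the comparison stays within the range $|\tau-\tau_k|\le1$.

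On average over $k$ the error is much smaller. Lemma 3(b) and (7) give, without using (9),
$$\frac1m\sum_{k\ge2}|I_k|\lesssim d^{-1/8}\|b\|/\sqrt m\lesssim d^{-9/8}.$$
Let $\bar b_k$ and $\bar v_k$ be the values of $\mathcal Y_k$ and $U_k$ at $\bar\tau_k(\lfloor t-t_0\rfloor)$. Rounding the time changes $\bar\tau_k$ by only $\tilde O(1/d)$. Thus $|\bar b_k|\lesssim1/d$, the configuration $(v_1,\bar v_2,\dots,\bar v_m)$ is tame, and averaging (13) yields
$$\frac1m\sum_{k\ge2}|b_k-\bar b_k|\lesssim d^{-9/8},\qquad \frac1m\sum_{k\ge2}\|v_k-\bar v_k\|\lesssim d^{-5/8}.$$

Put $\Psi_j(v)=\sum_{k\ne1,j}\bar b_k\langle\psi_{\bar v_k},\psi_v\rangle$. For $k\ne1,j$ we have $|G_{jk}|\lesssim1/d$, and $v\mapsto\langle\psi_v,\psi_j\rangle$ is $\tilde O(d^{-1/2})$-Lipschitz near $v_k^0$. Therefore
$$|I_j-\Psi_j(v_j)|\lesssim\omega d^{-9/8}\le d^{-1.025}.\tag{14}$$
By Lemma 3(c), $\Psi_j$ has Lipschitz constant $\lesssim\omega^{3/2}/d\le d^{-0.85}$ on the whole unit sphere. It has mean zero there, because the average of $\psi_v(x)$ over $v$ vanishes for every $x\in\Omega$.

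To use independence, return to the original labels. For any indices $i,j$, possibly equal, and any integer time in $[0,d]$, form the corresponding sum $\Psi$ over $k\ne i,j$. Omit any term whose reference solution is undefined. Then $\Psi$ is independent of $v_j^0$. By (F2) and a union bound, with high probability all of these polynomially many sums satisfy
$$|\Psi(v_j^0)|\le\ell\operatorname{Lip}(\Psi)/\sqrt d .$$
This is the additional event, and it covers every $\Psi_j$ above.

Since $\|v_j-v_j^0\|\lesssim d^{-1/3}$ for all $j$, we get $|\Psi_j(v_j)|\lesssim d^{-0.85-1/3}$. With (14), this proves $\max_j|I_j|\lesssim d^{-1.025}$. The argument uses (9) only at earlier times, so the bound holds at $T_2$ as well, even if $T_2=t_0$.

By continuity, $T_2=T_1$. This time is finite, and tameness does not fail there. Hence
$$\rho_1(T_1)=d^{-1/3},\qquad b_1(T_1)=(1+o(1))\,Q(\rho_1)/Q_1 .$$

### Step 4. The selected neuron reaches the target

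Follow the flow for a further time of at most $d^{0.7}$, as long as it is tame, $\rho_1\ge d^{-1/3}$, and $c\rho_1^2\le b_1\le2$, where $c$ is a small constant.

For $k\ge2$ we have $|y_k-G_{k1}b_1|\lesssim1/d$. The argument of Step 1, applied to these coordinates alone, gives $\|(b_k)_{k\ge2}\|\lesssim\sqrt{\omega/d}$ and $|b_k|\lesssim\omega/d$. By (5), $\|F_k\|\lesssim d^{-0.4}$. So each of these neurons moves by $\tilde O(d^{0.7-0.9-0.4})=o(\delta)$.

For the first neuron, Lemmas 2(a) and 3 give
$$\dot b_1=\kappa_1\big(Q(\rho_1)-Q_1b_1+\tilde O(\omega/d)\big),\qquad F_1=Q'(\rho_1)P_{v_1}u+\tilde O(\eta).$$
Since $F_1$ is tangent to the sphere, whenever $\|v_1-u\|\ge d^{-0.3}/2$ we obtain
$$\dot\rho_1=(1+o(1))\,\gamma_1b_1Q'(\rho_1)(1-\rho_1^2).\tag{15}$$

The bounds on $b_1$ persist. Near $b_1=2$ we have $\dot b_1<0$. Near $b_1=c\rho_1^2$ we have $\dot b_1\ge\rho_1^2/16$, while $c\rho_1^2$ grows at rate at most $Cc^2\rho_1^4$.

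By (15), $\dot\rho_1\ge c'\rho_1^3(1-\rho_1^2)$. So $\|v_1-u\|$ reaches $d^{-0.3}$ within time $O(d^{2/3})$ and does not exceed it afterwards. Up to that time, (15) also gives $\int b_1\,dt=O(\ell)$. After a further time $\ell^2$, the equation for $b_1$ gives $|b_1-1|=O(d^{-0.6})$. Call this time $T_3$.

By (12), $\|v_1^\perp\|\lesssim\eta$ up to $T_3$, so tameness persists. At $T_3$,
$$\|r\|_*+\|v_1-u\|=O(d^{-0.3}),\qquad \|v_k-v_k^0\|=o(\delta)\quad(k\ge2).\tag{16}$$

### Step 5. The error converges to zero

Put $z=\|v_1-u\|$. Follow the flow as long as $z\le d^{-1/4}$ and $\|v_k-v_k^0\|\le\delta$ for $k\ge2$. The configuration $(u,v_2,\dots,v_m)$ is then tame. By Lemma 2(e),
$$r=(1-b_1\rho_1)\psi_u-\sum_{k\ge2}b_k\psi_k-b_1\,v_1\cdot\chi_u+o(|b_1|z),$$
with the error measured in $\|\cdot\|_*$.

By Lemma 3(b), the functions $\psi_u,\psi_2,\dots,\psi_m$ have Gram matrix $Q_1I+o(1)$. By Lemmas 2(a) and 3(c), the function $v_1\cdot\chi_u$ has norm $(1+o(1))z$, and its projection on their span has norm $o(z)$. Hence
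$$|1-b_1\rho_1|+\|(b_k)_{k\ge2}\|+|b_1|z\le C\|r\|_* .$$
Since $\|r\|_*$ is nonincreasing, $b_1=1+o(1)$, and so
$$\|b-e_1\|+z\le C\|r\|_* ,\tag{17}$$
where $e_1$ is the first coordinate vector.

Lemma 2(e) with the two points exchanged gives
$$r=(\rho_1-b_1)\psi_1-\sum_{k\ge2}b_k\psi_k+u\cdot\chi_1+o(z).$$
Take the inner product with $r$, and use (17) and $|u\cdot F_1|\le z\|F_1\|$. This yields $\|r\|_*\le C(\|q\|+\|F_1\|)$. Therefore
$$-\frac12\frac{d}{dt}\|r\|_*^2=\sum_j\kappa_jq_j^2+\sum_j\gamma_jb_j^2\|F_j\|^2\ge c\|r\|_*^2,$$
and $\|r\|_*\le Cd^{-0.3}e^{-c(t-T_3)}$.

By (17), $z=O(d^{-0.3})$. For $k\ge2$ we have $\|\dot v_k\|\le C\|r\|_*^2$, which integrates to $O(d^{-0.6})=o(\delta)$. So the conditions of this step never fail.

It follows that $b\to e_1$ and $v_1\to u$. Thus $f-\hat h=(r-Ar)/2\to0$ uniformly on $\Omega$. The conservation law keeps $\|w_k\|$ away from zero, so $a_k\to0$ for $k\ge2$. ∎

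## C Proof of Theorem 2

We use the matrix Chernoff inequality (Tropp, 2012). It states that a sum of independent positive semidefinite $n\times n$ matrices, each of norm at most $L$, whose mean is $\succeq\lambda I$, is $\succeq\lambda I/2$ except with probability $ne^{-\lambda/(8L)}$.

**The initial kernel.** Let $X$ have rows $x_i$, and put $D_j=\operatorname{diag}(\sigma'(w_j\cdot x_i))_i$. Given $X$, the mean of $D_j^0XX^\top D_j^0$ has entries
$$d\,t_{il}\Big(\frac14+\frac{\arcsin t_{il}}{2\pi}\Big),\qquad t_{il}=x_i\cdot x_l/d .$$
This is a nonnegative combination of positive semidefinite Hadamard powers of $(t_{il})$. The sixth power occurs with a positive coefficient. It has unit diagonal and off-diagonal row sums $\tilde O(nd^{-3})=o(1)$. So the mean is $\succeq cdI$.

Each such matrix has norm at most $\|X\|^2\le2n$. With high probability, the set $J=\{j:|a_j^0|\ge g/\sqrt m\}$ has at least $m/4$ elements. Since $md/n\ge d^\varepsilon$, matrix Chernoff gives, with high probability,
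$$\sum_{j\in J}\|X^\top D_j^0\zeta\|^2\ge c\,md\quad\text{for all unit }\zeta\in\mathbb R^n.\tag{18}$$

**The trajectory is lazy.** Suppose $\|\Theta-\Theta(0)\|\le d^{0.6}/g$. Then $|a_j|\ge g/(2\sqrt m)$ for $j\in J$. Moreover, $D_j$ can differ from $D_j^0$ only on
$$S_j=\{i:|w_j^0\cdot x_i|\le g\,d^{-0.9}\}.$$
By binomial tail bounds, with high probability $|S_j|\lesssim d^{1.2}$ for all $j$, and each $i$ belongs to $\tilde O(md^{-0.9})$ of these sets. By (F3) and a union bound over subsets, the rows of $X$ indexed by $S_j$ form a matrix of squared norm $\lesssim d^{1.2}$. Thus
$$\sum_j\|X^\top(D_j-D_j^0)\zeta\|^2\lesssim m\,d^{0.3}.$$
So (18) persists, and the tangent kernel matrix of $h_{\rm ASI}$ is $\succeq cg^2dI$ throughout this ball.

It follows that $\|\nabla R_S\|^2\ge c(g^2d/n)R_S$. Because the initial output vanishes, $R_S(\Theta(0))\le1$. The trajectory therefore has length at most $C\sqrt{n/d}/g\le Cd^{0.55}/g$. It never leaves the ball, and $R_S\to0$ exponentially.

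**The predictor stays near a fixed linear space.** Let $\mathcal T$ be the span of the affine functions and of the coordinates of $\mathbf 1\{w_j^0\cdot x>0\}\,x$ for $j\le m$. The function $\sigma(w\cdot x)-\mathbf 1\{w^0\cdot x>0\}\,w\cdot x$ is supported on a double wedge of angle $O(\|w-w^0\|/g)$, and is bounded there by $|(w-w^0)\cdot x|$. Polar coordinates in the plane of $w$ and $w^0$ bound its $L^2$ norm by $C\|w-w^0\|^{3/2}g^{-1/2}$.

Sum over both copies of the network and use $\|a\|\le Cg$. At all times,
$$\operatorname{dist}_{L^2}(\hat h_{\rm ASI},\mathcal T)\le Cd^{0.55}\,(d^{0.55}/g^2)^{1/2}=o(1).$$

**This space misses the target.** Let $\Pi$ be the projection on spherical harmonics of degree at least four. Then $\dim\Pi\mathcal T\le md$. The law of $\mathcal T$ is rotation invariant, so in computing expectations we may take $u$ uniform and independent of $\mathcal T$.

The operator $\mathbb E_u[\Pi f\otimes\Pi f]$ has trace at most one and is scalar on each harmonic space. These spaces have dimension at least $cd^4$, so its norm is $O(d^{-4})$. The projection of $\Pi f$ on $\Pi\mathcal T$ thus has expected squared norm $O(m/d^3)$. By Markov's inequality, with high probability,
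$$\operatorname{dist}_{L^2}(f,\mathcal T)^2\ge\|\Pi f\|^2-o(1).$$
Finally, $f=(u\cdot x+|u\cdot x|)/2$. The even function $|u\cdot x|$ has squared norm $1$, and the squared norms of its components of degree zero and two tend to $2/\pi$ and $1/\pi$. Hence $\|\Pi f\|^2\to\frac14(1-3/\pi)$. ∎

## D Proofs of Proposition 1 and Corollary 1

*Proof of Proposition 1.* Let $r=Y-\alpha\Phi a$. Suppose that $W$ is in the ball and $\|r\|\ge2\|Y\|$. The component of $r$ orthogonal to the range of $\Phi$ has norm at most $\|Y\|\le\|r\|/2$. The dissipation due to $a$ alone therefore gives
$$\frac d{dt}\|r\|^2\le-\tfrac32\alpha^2\lambda^2\|r\|^2 .$$
Also $\alpha\lambda\|a\|\le\|r\|+\|Y\|$, so $\|\dot W\|\le\alpha L\|a\|\|r\|\le\frac32L\|r\|^2/\lambda$.

If this phase is nonempty, then $\|r(0)\|\le2\alpha\lambda'\|a_0\|$. During it, $W$ moves by at most
$$\frac{L\|r(0)\|^2}{\alpha^2\lambda^3}\le\frac{4L\lambda'^2\|a_0\|^2}{\lambda^3}\le\frac\varrho2 .$$
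The phase ends in finite time. Afterwards $\|r\|\le2\|Y\|$, so $\alpha\lambda\|a\|\le3\|Y\|$ while $W$ is in the ball. ∎

*Proof of Corollary 1.* The proof of Theorem 2 applies unchanged. Its kernel bound holds on all of $\mathbb R^n$, and $\mathcal T$ contains the affine functions.

For Theorem 1, suppose that the conclusion fails along trajectories with $\Gamma\to\infty$. Let $e$ be the target minus the predictor, so that $\|e\|_n^2=\|r\|_*^2/4+\|Ae\|_n^2$. The energy identity bounds
$$\int\big(\|\dot\theta\|^2+c\Gamma^2\|Ae\|_n^2\big)\,dt$$
independently of $\Gamma$. Along a subsequence, $\theta$ converges uniformly on bounded intervals, $Ae\to0$ in $L^2(dt)$, and the chosen values of $\sigma'$ converge weakly. The limit is a trajectory in the sense of Section 3.2.

By Step 5, the limit satisfies (16) at all large times. So, for large $\Gamma$ in the subsequence, there is a time at which (16) holds and $\|Ae\|_n\le d^{-0.3}$.

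From that time on, repeat Step 5 with $\|e\|_n$ as the decreasing quantity. The quantities replacing $q$ and $F_j$ in (4) differ from them by at most $C\sqrt m\,\|Ae\|_n$, while the dissipation gains the term $c\Gamma^2\|Ae\|_n^2$. For large $\Gamma$, the norm $\|e\|_n$ therefore decays exponentially at a constant rate, and $\|\dot v_k\|\le C\|e\|_n^2$ for $k\ge2$. As before, $b\to e_1$ and $v_1\to u$, and now also $Ae\to0$. This contradicts the supposed failure. ∎
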